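\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\MC}{\textsc{Max-Cut}}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Chernoff Bounds in Robust Rounding of the Max-Cut Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbasi-Zadeh, Bansal, Guruganesh, Nikolov, Schwartz and Singh round the semidefinite relaxation of \MC{} by a sticky Brownian motion. Their rounding has ratio $0.861$ on every edge. It is also robust: nearly antipodal vectors are separated with probability close to one. Its main application rests on a third property, concentration of the number of vertices chosen from a given set. We determine how far this concentration can be extended from vertices to edges.

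Let $W$ be the Gram matrix of the vectors. We ask that the weight cut in every graph of maximum weighted degree one obey a multiplicative Chernoff bound, with the exponent divided by $O(\|W\|)$. We prove that the best edge-by-edge ratio of a robust rounding with this property is exactly
\[
\min_{-1\le\rho<1}\ \frac2\pi\cdot\frac{\arccos(\rho^3)}{1-\rho}\approx 0.7116 .
\]
The impossibility is unconditional, and holds even when $W$ comes from a true distribution over cuts. The constant is attained by hyperplane rounding of the tensor cubes of the vectors. If robustness may fail with probability $\beta$, then every larger ratio costs a further factor $\beta^{-1+o(1)}$ in the exponent, and Brownian rounding with added noise matches this. The main ingredient is a sharp analogue of the Majority is Stablest theorem for functions that have small influence in every direction of $\R^d$.
\end{abstract}

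\section{Introduction}

Randomized rounding of linear programs is useful largely because of the Chernoff bound. When variables are rounded independently, every sum of bounded local terms stays near its mean, so a union bound controls many side constraints at once. The bound is multiplicative, which makes it strongest for the constraints that the fractional solution almost never violates.

The solution of a semidefinite program (SDP) cannot be rounded independently, since its value lies in its correlations. For \MC{}, Goemans and Williamson~\cite{GW} cut the SDP vectors by a random hyperplane and obtain the ratio $0.878$. Abbasi-Zadeh, Bansal, Guruganesh, Nikolov, Schwartz and Singh~\cite{ABGNSS} instead run correlated Brownian motions until they stick at $\pm1$. They obtain the ratio $0.861$, and cut a $1-O(\sqrt\varepsilon)$ fraction of the edges when the SDP value is $1-\varepsilon$. They also give a sub-Gaussian bound for the number of vertices that a stopped version of the process takes from a fixed set, provided that the correlations are small on average. This is the basis of their algorithm for \MC{} with many side constraints.

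It is natural to ask how much of the behavior of independent rounding can be recovered in this way. The first case beyond counting vertices is counting cut edges. It includes the objective itself, and side constraints which ask that few edges of some other graph be cut. We show that Chernoff bounds for such counts have a price in the approximation ratio, and we compute that price.

\subsection{Our Results and Techniques}

Throughout, $w_1,\dots,w_n$ are unit vectors, $W$ is their Gram matrix, and $\|W\|\ge1$ is its largest eigenvalue. For a graph $H$ on $[n]$ with edge weights $a_{ij}\ge0$, and for $\sigma\in\cube^n$, let
\[
\cut_H(\sigma)=\sum_{\{i,j\}}a_{ij}\,\frac{1-\sigma_i\sigma_j}{2},
\qquad
\SDP_H=\sum_{\{i,j\}}a_{ij}\,\frac{1-W_{ij}}{2}.
\]
We call $H$ a \emph{side graph} if all of its weighted degrees are at most $1$.

\begin{definition}
A \emph{rounding scheme} assigns a random vector $\sigma\in\cube^n$ to every $W$, of every size $n$. It need not be efficient.
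\begin{enumerate}
\item It has \emph{ratio} $\alpha$ if $\Pr[\sigma_i\ne\sigma_j]\ge\alpha(1-W_{ij})/2$ for all $W,i,j$.
\item Its \emph{error floor} is $\lim_{t\downarrow0}\sup\Pr[\sigma_i=\sigma_j]$, where the supremum is over all $W,i,j$ with $\|w_i+w_j\|\le t$. The scheme is \emph{robust} if its error floor is $0$.
\item It has \emph{Chernoff constant} $C$ if for every $W$, every side graph $H$ and every $t>0$, with $\mu=\E\cut_H(\sigma)$,
\begin{equation}\label{eq:chernoff}
\Pr\bigl[\,|\cut_H(\sigma)-\mu|\ge t\,\bigr]\le 2\exp\Bigl(-\frac{t^2}{C\,\|W\|\,(\mu+t)}\Bigr).
\end{equation}
\end{enumerate}
\end{definition}

Without the factor $\|W\|$, inequality \eqref{eq:chernoff} is the bound that independent rounding satisfies. That factor is the natural loss. It cannot be avoided when the vectors form orthogonal groups of $\|W\|$ equal vectors, which a robust scheme must round alike once their antipodes are present. It is also all that is lost when counting vertices (see Section~\ref{sec:related}). The low-correlation regime of~\cite{ABGNSS} is the one in which $\|W\|/n$ is small.

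\paragraph{A Sharp Threshold.}
Define
\[
\alpha_3=\min_{-1\le\rho<1}\ \frac2\pi\cdot\frac{\arccos(\rho^3)}{1-\rho}\approx0.7116 .
\]
The expression is at least $1$ for $\rho\ge0$ and for $\rho=-1$, so the minimum is attained in $(-1,0)$. Numerically it is at $\rho\approx-0.603$. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $\alpha>\alpha_3$. No robust rounding scheme with ratio $\alpha$ has a finite Chernoff constant. More precisely, for every $\zeta>0$ there is $\beta_0=\beta_0(\alpha,\zeta)>0$ such that, for $0<\beta\le\beta_0$, every scheme with ratio $\alpha$, error floor at most $\beta$ and Chernoff constant $C$ satisfies
\[
C\ge\beta^{-1+\zeta}.
\]
This holds even if the scheme is defined only on matrices $W=\E[xx^\top]$ with $x$ a random vector in $\cube^n$.
\end{theorem}

By the last sentence, adding triangle inequalities or sum-of-squares constraints to the \MC{} relaxation does not help. The threshold is attained by a simple algorithm. In \emph{cubic rounding}, $\sigma$ is the sign vector of a centered Gaussian vector with covariance matrix $(W_{ij}^3)_{i,j}$.

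\begin{theorem}\label{thm:cubic}
Cubic rounding is robust, has ratio $\alpha_3$, and has Chernoff constant $24$.
\end{theorem}

\paragraph{Brownian Rounding.}
Theorem~\ref{thm:lower} applies to Brownian rounding, and to every slowdown or other variant that remains robust and keeps a ratio above $\alpha_3$. None of them satisfies \eqref{eq:chernoff}. Giving up a little robustness restores the inequality, at essentially the best possible rate.

\begin{theorem}\label{thm:noise}
Let $0<\beta<1$. Run sticky Brownian rounding or hyperplane rounding, and then replace each sign, independently with probability $\beta$, by a fair coin. The resulting scheme has error floor at most $\beta$ and Chernoff constant $10/\beta$. Its ratio is at least $(1-\beta)^2$ times the original one.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Ratio & Error floor & Chernoff constant\\
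\hline
Brownian / hyperplane & $0.861$ / $0.878$ & $0$ & infinite\\
The same, with noise $\beta$ & loses $O(\beta)$ & $\le\beta$ & $10/\beta$\\
Cubic & $\alpha_3$ & $0$ & $24$\\
\hline
Any scheme & fixed $\alpha>\alpha_3$ & $\le\beta$ & $\ge\beta^{-1+o(1)}$\\
\hline
\end{tabular}
\caption{Summary of the results. The ratios in the first row are from~\cite{ABGNSS,GW}.}
\end{table}

\paragraph{Side Constraints.}
A scheme sees only $W$ and must do well on every pair. Theorem~\ref{thm:lower} follows from a statement about individual cuts, which also limits algorithms that see the objective graph and all the side graphs. Let $n=2^d$, index the vertices by $x\in\cube^d$, and put $w_x=x/\sqrt d$. Then $\|W\|=n/d$. For $0<r<1$, let $G_r$ be the graph in which the weight of a pair is the probability of obtaining it from a uniform $x$ and a $(-r)$-correlated copy of $x$. Thus $\SDP_{G_r}=(1+r)/2$.

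\begin{theorem}\label{thm:gap}
For all $r,\delta\in(0,1)$ and $\zeta\in(0,\frac12)$ there is $\ell_0>0$ with the following property. For every $\ell\in(0,\ell_0]$ and all sufficiently large $d$ there is a family $\mathcal H$ of at most $e^{\ell d}$ side graphs on $\cube^d$, whose edges have Hamming length at most $d^{3/4}$, such that every cut $\sigma$ satisfies
\[
\cut_{G_r}(\sigma)\le\frac{\arccos(-r^3)}{\pi}+\delta
\qquad\text{or}\qquad
\max_{H\in\mathcal H}\cut_H(\sigma)\ge\ell^{1/2+\zeta}\,n .
\]
\end{theorem}

The SDP solution cuts only $o(n)$ weight in each of these side graphs. With high probability, cubic rounding cuts $O(\ell n)$ in all of them, while Brownian and hyperplane rounding cut $O(\sqrt\ell\,n)$ (Corollary~\ref{cor:side}). So the first bound in the theorem is tight for every $r$, and the exponent $1/2$ in the second cannot be lowered.

\paragraph{Noise Stability.}
The cube of the correlation enters the lower bound through the next theorem. We identify a function $f$ on $\cube^d$ with its multilinear extension, and write $f^{=k}$ for its homogeneous part of degree $k$. For a unit vector $\theta\in\R^d$ let $D_\theta=\sum_a\theta_a\partial_a$. Norms are taken under the uniform measure.

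\begin{theorem}\label{thm:stable}
For all $r,\delta\in(0,1)$ there are $k_0\in\mathbb N$ and $\tau>0$ such that the following holds for every $d$. If $f:\cube^d\to[-1,1]$ satisfies $\|D_\theta f^{=k}\|_2\le\tau$ for all unit vectors $\theta$ and all $1\le k\le k_0$, then
\[
\sum_{k\text{ odd}}r^k\,\|f^{=k}\|_2^2\le\frac2\pi\arcsin(r^3)+\delta .
\]
\end{theorem}

If the hypothesis is imposed only on the coordinate directions, the sharp bound is $\frac2\pi\arcsin r$, by the Majority is Stablest theorem~\cite{KKMO,MOO}.

\subsection{Overview}

\subsubsection{The Cubic Rounding Algorithm}
Take $n/2$ pairs of vectors $\sqrt{1-1/n}\,e_i\pm e_0/\sqrt n$, so that $\|W\|\le2$. A hyperplane with Gaussian normal $g$ separates about $c\sqrt n\,|g_0|$ of the pairs. This count has standard deviation comparable to its mean. The reason is that the \emph{normalized differences} of the pairs all equal $e_0$, although the vectors themselves are spread out.

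Tensoring repairs this. For close $u$ and $v$, the normalized difference of $u^{\otimes3}$ and $v^{\otimes3}$ is a sum of terms that each contain $u$ or $v$ as a factor. These differences are therefore as spread out as the original vectors, and a Brascamp--Lieb inequality gives \eqref{eq:chernoff}. Squares would do the same, but they send antipodal vectors to one point. This is why the exponent is three.

\subsubsection{Overview of the Lower Bound}
View a cut of the hypercube as a Boolean function $f$. By Theorem~\ref{thm:stable}, a cut that beats cubic rounding has an influential direction. We fix $e^{O(\ell d)}$ directions such that every unit vector has inner product $\Omega(\sqrt\ell)$ with one of them. For each fixed direction $\theta$ we build side graphs that compare $f$ before and after a small push along $\theta$.

For some $\theta$, the push changes the low-degree part of $f$ by about $\sqrt\ell$ in $L^2$. By itself this shows only that $f$ changes on an $\ell$ fraction of the cube, which \eqref{eq:chernoff} permits. But the change in a Boolean function is bounded and sparse, so hypercontractivity raises this fraction to almost $\sqrt\ell$. A Chernoff bound would give each such event probability about $e^{-\sqrt\ell\,d/C}$, and a union bound would exclude them all.

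\subsubsection{Overview of the Stability Theorem}
In high dimension, a Gaussian polynomial of bounded degree is close to a polynomial in finitely many ``primitive'' homogeneous polynomials, which behave like independent Gaussians. Noise with correlation $r$ acts on a primitive of degree $k$ with correlation $r^k$. The hypothesis of Theorem~\ref{thm:stable} removes the primitives of degree one. We condition on those of even degree. The remaining ones have correlation at most $r^3$, and Borell's theorem applies to them.

\subsection{Related Work}\label{sec:related}

The closest work is~\cite{ABGNSS}, which proposed concentration as a criterion for comparing SDP roundings. It builds on global correlation rounding~\cite{BRS,GS} and on the variance bounds of Raghavendra and Tan~\cite{RT}. Eldan and Naor~\cite{EN} showed that one slowdown of the Brownian process is exactly hyperplane rounding. We use their martingale view in Section~\ref{sec:ext}. The known limits on the ratio are $0.878$ for \MC{}~\cite{FS,KKMO} and, by a reduction from Unique Games, $0.858$ with a cardinality constraint~\cite{AS}. We know of no earlier result in which a concentration requirement limits the ratio.

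For vertex counts nothing needs to be given up. The Gaussian Brascamp--Lieb inequality of Chen, Dafnis and Paouris~\cite{CDP}, stated below as Fact~\ref{fact:BL}, yields Chernoff bounds with loss $\|W\|$ for every rounding in which $\sigma_i$ depends only on Gaussian projections of $w_i$. This includes hyperplane rounding. For nonlinear statistics, Zou and Vershynin~\cite{ZV}, extending Barber and Kolar~\cite{BK}, prove an additive bounded-differences inequality for Gaussian vectors; see also Roth~\cite{Roth}. The loss in~\cite{ZV} is the condition number of $W$, which is infinite for SDP solutions of deficient rank.

Preprocessing vectors by odd tensor powers goes back to Krivine~\cite{Kri}. The decomposition behind Theorem~\ref{thm:stable} is a limiting form of the decomposition into eigenregular polynomials of De and Servedio~\cite{DS}. De, Mossel and Neeman~\cite{DMN} applied that decomposition to noise stability, and Herry, Malicet and Poly~\cite{HMP} developed a related one based on directional influences. The asymptotic normality of primitives is the fourth moment phenomenon of Nualart and Peccati~\cite{NP}. We prove the versions that we need. Mossel and Neeman~\cite{MN} showed that a noise stable set can be nearly uncorrelated with every half-space. We are not aware of an earlier sharp bound such as Theorem~\ref{thm:stable}.

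\section{Chernoff Bounds for Cuts via Tensor Powers}\label{sec:cubic}

In this section we prove Theorem~\ref{thm:cubic}. Tensors carry the Euclidean norm on their entries. For a tensor $T$ and a vector $u$, we write $T(u)$ for the contraction of the first index of $T$ with $u$.

\subsection{Rounding Algorithm}

Let $w_1,\dots,w_n\in\R^d$. Draw a standard Gaussian vector $g$ in $(\R^d)^{\otimes3}$ and output $\sigma_i=\sgn\ip{g}{w_i^{\otimes3}}$. Since $\ip{w_i^{\otimes3}}{w_j^{\otimes3}}=W_{ij}^3$, this is cubic rounding. It separates $i$ and $j$ with probability $\arccos(W_{ij}^3)/\pi$, so it has ratio $\alpha_3$. From $\phi/\pi\le\sin(\phi/2)$ on $[0,\pi]$ and $1-\rho^3\le3(1-\rho)$ on $[-1,1]$ we get
\begin{equation}\label{eq:lip}
\Pr[\sigma_i\ne\sigma_j]\le\tfrac{\sqrt3}{2}\,\|w_i-w_j\|,
\qquad
\Pr[\sigma_i=\sigma_j]\le\tfrac{\sqrt3}{2}\,\|w_i+w_j\| .
\end{equation}
Hence the scheme is robust, and it keeps the $1-O(\sqrt\varepsilon)$ guarantee.

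\subsection{Analysis of the Algorithm}

We use the following form of the Brascamp--Lieb inequality.

\begin{fact}[{\cite[Theorems 1(i) and 3(i)]{CDP}}]\label{fact:BL}
Let $g$ be a standard Gaussian vector, and let $\Pi_e$ be finitely many orthogonal projections with $\sum_e\Pi_e\preceq pI$. If each $F_e\ge0$ is a measurable function of $\Pi_eg$, then $\E\prod_eF_e\le\prod_e(\E F_e^{\,p})^{1/p}$.
\end{fact}

For $e=\{i,j\}$, let $\Pi_e$ be the projection onto the span of $w_i^{\otimes3}$ and $w_j^{\otimes3}$.

\begin{lemma}\label{lem:planes}
For every matching $M$ on $[n]$ we have $\sum_{e\in M}\Pi_e\preceq6\|W\|\,I$.
\end{lemma}

\begin{proof}
The range of each $\Pi_e$ consists of symmetric tensors, so it is enough to bound $\sum_e\|\Pi_eT\|^2$ for symmetric $T$. Fix $e=\{i,j\}$. Put $u=w_i$ and $v=\pm w_j$, with the sign chosen so that $\rho=\ip uv\ge0$. Let $a=\|T(u)\|$ and $b=\|T(v)\|$. We claim that $\|\Pi_eT\|^2\le6(a^2+b^2)$.

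This is clear if $u=v$. Otherwise the range of $\Pi_e$ has the orthonormal basis
\[
S_+=\frac{u^{\otimes3}+v^{\otimes3}}{\sqrt{2+2\rho^3}},
\qquad
S_-=\frac{u^{\otimes3}-v^{\otimes3}}{\sqrt{2-2\rho^3}} .
\]
We have $\ip{T}{S_+}^2\le(a+b)^2/2\le a^2+b^2$. With the unit vector $z=(u-v)/\|u-v\|$,
\[
u^{\otimes3}-v^{\otimes3}=\sqrt{2-2\rho}\;\bigl(z\otimes u\otimes u+v\otimes z\otimes u+v\otimes v\otimes z\bigr).
\]
As $T$ is symmetric, its inner products with the three terms are at most $a$, $\min(a,b)$ and $b$ in absolute value. Since $2-2\rho\le2-2\rho^3$, we get $\ip{T}{S_-}^2\le\frac94(a+b)^2\le\frac92(a^2+b^2)$. This proves the claim.

Finally, $\sum_iw_iw_i^\top$ has operator norm $\|W\|$. So $\sum_i\|T(w_i)\|^2\le\|W\|\,\|T\|^2$, and summing the claim over $M$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
It remains to prove \eqref{eq:chernoff}. Let $p=6\|W\|$, and let $\mu_e$ be the probability that $e$ is cut. This event depends only on $\Pi_eg$. For a matching $M$ and any $\lambda\in\R$, Fact~\ref{fact:BL} and Lemma~\ref{lem:planes} give
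\[
\log\E e^{\lambda\cut_M(\sigma)}\le\frac1p\sum_{e\in M}\log\bigl(1+\mu_e(e^{p\lambda}-1)\bigr)\le\frac{e^{p\lambda}-1}{p}\;\E\cut_M(\sigma).
\]
If $H$ is a side graph, then half of its weight vector is a convex combination of matchings. For rational weights, clear denominators to get a multigraph of maximum degree at most $D$, and color its edges greedily with $2D$ colors. The general case follows by taking limits. By convexity of the logarithmic moment generating function, with $L=2p$ and $\mu=\E\cut_H(\sigma)$,
\[
\log\E e^{\lambda\cut_H(\sigma)}\le\frac{\mu}{L}\,(e^{L\lambda}-1).
\]
This is the bound for $L$ times a Poisson variable of mean $\mu/L$. So each of the two tails is at most $\exp(-t^2/(2L(\mu+t)))$, and $2L=24\|W\|$.
\end{proof}

\section{The Lower Bound via Directional Influences}\label{sec:lower}

In this section we derive Theorems~\ref{thm:gap} and~\ref{thm:lower} from Theorem~\ref{thm:stable}, which is proved in Section~\ref{sec:stable}.

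\subsection{The Instance and the Side Graphs}

Recall that $n=2^d$ and $w_x=x/\sqrt d$. Since $\sum_xw_xw_x^\top=(n/d)I$, we have $\|W\|=n/d$. Also $W_{xy}=\frac1d\sum_ax_ay_a$, so $W$ is the second moment matrix of a uniformly random coordinate cut. Every $f:\cube^d\to\cube$ satisfies
\begin{equation}\label{eq:cutG}
\cut_{G_r}(f)=\frac12-\frac12\sum_k(-r)^k\|f^{=k}\|_2^2\le\frac12+\frac12\sum_{k\text{ odd}}r^k\|f^{=k}\|_2^2 .
\end{equation}

Given a unit vector $\theta\in\R^d$ and $0<u\le\frac12$, sample a pair $(y^+,y^-)$ as follows. Choose $x\in\cube^d$ uniformly. Form $R\subseteq[d]$ by including each $a$ independently with probability $u|\theta_a|$. Set $y_a^\pm=\pm\sgn\theta_a$ for $a\in R$, and $y_a^\pm=x_a$ otherwise. Define
\[
N_{\theta,u}(f)=\Pr[f(y^+)\ne f(y^-)].
\]
Call the sample \emph{good} if $|R|\le d^{3/4}$, $\ip{\theta}{y^+}\le1/u$ and $-\ip{\theta}{y^-}\le1/u$. The graph $H_{\theta,u}$ gives each pair of distinct points $\{y,y'\}$ the weight
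\[
\frac n6\,\Pr\bigl[\text{the sample is good and }\{y^+,y^-\}=\{y,y'\}\bigr].
\]

\begin{lemma}\label{lem:side}
$H_{\theta,u}$ is a side graph whose edges have Hamming length at most $d^{3/4}$. For every $f:\cube^d\to\cube$,
\[
\frac6n\cut_{H_{\theta,u}}(f)\ge N_{\theta,u}(f)-2e^{-1/(8u^2)}-d^{-1/4}.
\]
\end{lemma}

\begin{lemma}\label{lem:net}
For $0<\ell\le1$ and all sufficiently large $d$ there is a set $\Theta$ of at most $e^{\ell d/2}$ unit vectors in $\R^d$ such that every unit vector has inner product at least $\sqrt\ell/5$ with some $\theta\in\Theta$.
\end{lemma}

Both proofs are routine and appear in Appendix~\ref{app:lower}. The key lemma bounds a directional influence almost linearly in the quantities $N_{\theta,u}$.

\begin{lemma}\label{lem:detect}
For all integers $k,J\ge1$ and every $\eta\in(0,\frac12]$ there is a constant $A$ such that, for every $d$, every $f:\cube^d\to\cube$, every unit vector $\theta$ and every $t\in(0,\frac12]$,
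\[
\|D_\theta f^{=k}\|_2\le A\Bigl(\frac1t\max_{1\le j\le J}N_{\theta,jt/J}(f)^{1-\eta}+t^J\Bigr).
\]
\end{lemma}

We first deduce the two theorems, and then prove Lemma~\ref{lem:detect}.

\subsection{Analysis of the Instance}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $k_0$ and $\tau$ from Theorem~\ref{thm:stable}. Choose $\eta\in(0,\frac12]$ so small that
\[
\gamma:=\frac{1/2+\eta}{1-\eta}<\frac12+\zeta .
\]
Put $J=\lceil1/\eta\rceil$ and $t=\ell^\eta$. Then $t^J\le\ell$, and $t\le\frac12$ if $\ell_0$ is small. With $\Theta$ from Lemma~\ref{lem:net}, let
\[
\mathcal H=\{H_{\theta,jt/J}:\theta\in\Theta,\ 1\le j\le J\}.
\]
For large $d$ this family has at most $e^{\ell d}$ members.

Let $f$ be a cut with
\[
\cut_{G_r}(f)>\frac{\arccos(-r^3)}\pi+\delta=\frac12+\frac{\arcsin(r^3)}\pi+\delta .
\]
By \eqref{eq:cutG} and Theorem~\ref{thm:stable}, there is $k\le k_0$ for which the positive semidefinite quadratic form $\theta\mapsto\|D_\theta f^{=k}\|_2^2$ has an eigenvalue larger than $\tau^2$. Apply Lemma~\ref{lem:net} to a corresponding unit eigenvector. This gives $\theta\in\Theta$ with
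\[
\|D_\theta f^{=k}\|_2\ge\tau\sqrt\ell/5 .
\]
If $\ell_0$ is small, the term $At^J\le A\ell$ in Lemma~\ref{lem:detect} is at most half of this. Hence $N_{\theta,jt/J}(f)\ge c\,\ell^\gamma$ for some $j$, where $c>0$ depends only on $r,\delta,\zeta$. By Lemma~\ref{lem:side}, the corresponding $H\in\mathcal H$ satisfies
\[
\frac6n\cut_H(f)\ge c\,\ell^\gamma-2\exp(-\ell^{-2\eta}/8)-d^{-1/4}.
\]
The right side is at least $6\ell^{1/2+\zeta}$ when $\ell_0$ is small and $d$ is large in terms of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=-r$ attain the minimum that defines $\alpha_3$, and let $\delta=(\alpha-\alpha_3)(1+r)/4$. Choose $\zeta'\in(0,\frac12)$ with $\frac{1-2\zeta'}{1+2\zeta'}>1-\zeta$, and take $\ell_0$ from Theorem~\ref{thm:gap} for $r,\delta,\zeta'$. Define $\ell$ by $\ell^{1/2+\zeta'}=4\beta$. If $\beta_0$ is small, then $\ell\le\ell_0$.

Apply the scheme to the hypercube instance and let $d\to\infty$. The ratio gives
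\[
\E\cut_{G_r}(\sigma)\ge\alpha\,\frac{1+r}2=\frac{\arccos(-r^3)}\pi+2\delta .
\]
Since $\cut_{G_r}\le1$, the first alternative of Theorem~\ref{thm:gap} fails with probability at least $\delta$. Therefore
\begin{equation}\label{eq:some}
\Pr\bigl[\cut_H(\sigma)\ge4\beta n\text{ for some }H\in\mathcal H\bigr]\ge\delta .
\end{equation}

Let $\{y,y'\}$ be an edge of some $H\in\mathcal H$. If $\sigma_y\ne\sigma_{y'}$, then one of these two signs equals $\sigma_{-y}$. We have $w_y+w_{-y}=0$ and $\|w_{y'}+w_{-y}\|\le2d^{-1/8}$. So the edge is cut with probability at most $2\beta+o(1)$, uniformly over edges. The total weight of $H$ is at most $n/2$, and hence $\E\cut_H(\sigma)\le2\beta n$ for large $d$. Now \eqref{eq:chernoff} with $t=2\beta n$ gives
\begin{equation}\label{eq:each}
\Pr[\cut_H(\sigma)\ge4\beta n]\le2\exp\Bigl(-\frac{(2\beta n)^2}{C\,(n/d)\,4\beta n}\Bigr)=2e^{-\beta d/C}.
\end{equation}
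By \eqref{eq:some}, \eqref{eq:each} and a union bound, $\delta\le2e^{(\ell-\beta/C)d}$ for all large $d$. Thus
\[
C\ge\frac\beta\ell=\frac14\,(4\beta)^{-\frac{1-2\zeta'}{1+2\zeta'}}\ge\beta^{-1+\zeta},
\]
where the last step holds if $\beta_0$ is small. A robust scheme has error floor at most $\beta$ for every $\beta>0$, so it has no finite Chernoff constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
We may assume that $D_\theta f^{=k}\ne0$. Let $q$ be this polynomial scaled to have $\|q\|_2=1$. It is homogeneous of degree $k-1$. For $u\in\mathbb C$ define
\[
h_\pm(u)=\E_x\Bigl[q(x)\,f\Bigl(\bigl((1-u|\theta_a|)x_a\pm u\theta_a\bigr)_{a\in[d]}\Bigr)\Bigr],
\qquad h=h_+-h_- .
\]
Then $h$ is a polynomial with $h(0)=0$ and
\[
h'(0)=2\,\E[q\,D_\theta f]=2\|D_\theta f^{=k}\|_2 .
\]
We bound $h$ in two ways.

First let $0<u\le\frac12$. Given $x$, the coordinates of $y^+$ are independent, with means $(1-u|\theta_a|)x_a+u\theta_a$, and similarly for $y^-$. By multilinearity, $h(u)=\E[q(x)(f(y^+)-f(y^-))]$. The hypercontractive inequality says that $\|q\|_p\le(p-1)^{\deg q/2}\|q\|_2$ for $p\ge2$ \cite[Theorem 9.21]{OD}. Together with H\"older's inequality it gives
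\begin{equation}\label{eq:real}
|h(u)|\le2\,\|q\|_{1/\eta}\,N_{\theta,u}(f)^{1-\eta}\le2\,\eta^{-k/2}\,N_{\theta,u}(f)^{1-\eta}.
\end{equation}

Next let $u$ be complex with $|u|\le1$. In terms of Fourier coefficients,
\[
h_\pm(u)=\sum_{S\subseteq[d]}\widehat f(S)\sum_{T\subseteq S}\widehat q(T)\prod_{a\in T}(1-u|\theta_a|)\prod_{a\in S\setminus T}(\pm u\theta_a).
\]
Apply the Cauchy--Schwarz inequality to both sums, and use $\sum_S\widehat f(S)^2=1$:
\[
|h_\pm(u)|^2\le\sum_S2^{|S|}\sum_{T\subseteq S}\widehat q(T)^2\,4^{|T|}\prod_{a\in S\setminus T}\theta_a^2\le8^{k-1}\prod_a(1+2\theta_a^2)\le8^{k-1}e^2 .
\]
By Cauchy's estimates, every coefficient of $h$ is at most $A_0=2e\cdot3^k$ in absolute value.

Let $h_J$ be the part of $h$ of degree at most $J$. On $[0,t]$ we have $|h-h_J|\le2A_0t^{J+1}$. Since $h_J(0)=0$, Lagrange interpolation gives numbers $c_1,\dots,c_J$, depending only on $J$, with
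\[
h'(0)=h_J'(0)=\frac1t\sum_{j=1}^Jc_j\,h_J(jt/J).
\]
Replacing $h_J$ by $h$ changes the right side by $O_{k,J}(t^J)$. The lemma now follows from \eqref{eq:real}.
\end{proof}

\section{Noise Stability via Wiener Chaos}\label{sec:stable}

In this section we prove Theorem~\ref{thm:stable}. We prove a Gaussian version first, and then transfer it to the hypercube.

\subsection{Gaussian Preliminaries}

Let $g$ be a standard Gaussian vector in $\R^d$. For a $k$-tensor $A$, let $I_k(A)$ be the polynomial obtained from $\sum A_{a_1\dots a_k}g_{a_1}\cdots g_{a_k}$ by replacing each power $g_a^j$ with the monic Hermite polynomial of degree $j$ in $g_a$. It depends only on the symmetrization of $A$. Every square integrable $F$ has a unique orthogonal expansion $F=\sum_kI_k(A_k)$ with $A_k$ symmetric, and $\E I_k(A_k)^2=k!\,\|A_k\|^2$. Put
\[
\mathcal S_r(F)=\sum_{k\text{ odd}}r^k\,k!\,\|A_k\|^2 .
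\]
We use three known results.

\begin{fact}[Wick's formula; see {\cite[Chapter 3]{Jan}}]\label{fact:wick}
$\E\prod_iI_{k_i}(B_i)$ is a sum over the perfect matchings of the $\sum_ik_i$ index positions in which no two positions of the same $B_i$ are matched. Each matching contributes the number obtained by contracting the tensors along it.
\end{fact}

\begin{fact}[Borell~\cite{Bor}]\label{fact:borell}
Let $\Psi:\R^m\to[-1,1]$ have Gaussian mean zero, and let $Z,\tilde Z$ be standard Gaussian vectors with correlation $\rho\in[0,1]$. Then $\E\,\Psi(Z)\Psi(\tilde Z)\le\frac2\pi\arcsin\rho$.
\end{fact}

\begin{fact}[Invariance principle~\cite{MOO}]\label{fact:inv}
Fix $s\in(0,1)$. Let $f_\nu:\cube^{d_\nu}\to[-1,1]$ and $Q_\nu=\sum_ks^kf_\nu^{=k}$. If $\max_a\|\partial_aQ_\nu\|_2\to0$ as $\nu\to\infty$, then $\E\,\operatorname{dist}(Q_\nu(g),[-1,1])^2\to0$.
\end{fact}

\subsection{The Gaussian Bound}

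\begin{lemma}\label{lem:gauss}
Let $F_\nu=\sum_kI_k(A_{\nu,k})$ be a sequence of functions $\R^{d_\nu}\to[-1,1]$. Suppose that, for each $k\ge1$,
\begin{equation}\label{eq:flat}
\sup_{\|\theta\|=1}\|A_{\nu,k}(\theta)\|\to0\qquad\text{as }\nu\to\infty .
\end{equation}
Then $\limsup_\nu\mathcal S_r(F_\nu)\le\frac2\pi\arcsin(r^3)$ for every $r\in(0,1)$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\mathcal S_r(F_\nu)$ tends to its upper limit. Fix a non-principal ultrafilter on the indices. All limits in this proof are taken along it.

\emph{Primitive tensors.}
For $k\ge1$, let $\mathcal P_k$ be the space of norm-bounded sequences $(B_\nu)$ of symmetric $k$-tensors over $\R^{d_\nu}$, with inner product $\lim k!\,\ip{B_\nu}{B'_\nu}$, modulo the sequences of norm zero. This is an ultraproduct of Hilbert spaces, and so a Hilbert space. The symmetrized tensor product induces bounded bilinear maps $\odot:\mathcal P_j\times\mathcal P_{k-j}\to\mathcal P_k$, which are commutative and associative. Call $P\in\mathcal P_k$ \emph{primitive} if it is orthogonal to every product $B\odot B'$ with $B\in\mathcal P_j$, $B'\in\mathcal P_{k-j}$ and $1\le j<k$. Every element of $\mathcal P_1$ is primitive.

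The space $\mathcal P_k$ is the sum of its primitive subspace and the closed span of these products. By induction on $k$ and continuity of $\odot$, products of primitives therefore span a dense subspace of $\mathcal P_k$.

For $1\le j<k$, let $\|P_\nu\|_{(j)}$ be the operator norm of $P_\nu$ viewed as a matrix with $j$ row indices and $k-j$ column indices. As $P_\nu$ is symmetric, this norm equals $\ip{P_\nu}{B_\nu\odot B'_\nu}$ for some symmetric $B_\nu,B'_\nu$ of norm at most $1$. So for primitive $P$,
\begin{equation}\label{eq:prim}
\lim\|P_\nu\|_{(j)}=0\qquad(1\le j<k).
\end{equation}

Fix $k_*\in\mathbb N$ and $\varepsilon>0$, and let $A_k\in\mathcal P_k$ be the class of $(A_{\nu,k})_\nu$. For primitives $P_1,\dots,P_m$ of degrees $k_1,\dots,k_m$ and a multi-index $\omega\in\mathbb Z_{\ge0}^m$, write
\[
P^{\omega}=P_1^{\odot\omega_1}\odot\cdots\odot P_m^{\odot\omega_m},
\qquad
\wt(\omega)=\sum_ik_i\omega_i .
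\]
By density we can choose $P_1,\dots,P_m$ so that each $A_k$ with $1\le k\le k_*$ is within $\varepsilon$ of the span of $\{P^\omega:\wt(\omega)=k\}$. By Gram--Schmidt, we may take the $P_i$ of each degree to be orthonormal. Fix representatives $P_{\nu,i}$, and put
\[
Y_{\nu,i}=I_{k_i}(P_{\nu,i}),
\qquad
V_{\nu,\omega}=I_{\wt(\omega)}(P_\nu^\omega)/\sqrt{\omega!}\,.
\]
Let $Z$ be a standard Gaussian vector in $\R^m$, and let $h_\omega$ be the orthonormal Hermite polynomials on $\R^m$.

\begin{claim}\label{clm:moments}
Every joint moment of the variables $V_{\nu,\omega}$ converges to the corresponding joint moment of the variables $h_\omega(Z)$.
\end{claim}

To see this, expand a moment by Fact~\ref{fact:wick}, using the unsymmetrized tensor product in place of each $P_\nu^\omega$. Regard each copy of a tensor $P_{\nu,i}$ as a node. A matching is then a loopless multigraph on these nodes. Contracting two tensors along all of the edges between them gives a tensor whose norm is at most the product of their norms, and creates no loop. Repeating this bounds the contribution of a matching by the product of the norms of its nodes. In particular, each moment is bounded in $\nu$.

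Suppose that two nodes $P,P'$ share $j\ge1$ edges but do not form a connected component. Then one of them, say $P$, has degree larger than $j$. Contract this pair first. The result has norm at most $\|P\|_{(j)}\|P'\|$, so the contribution of the matching tends to zero by \eqref{eq:prim}.

The remaining matchings pair off the nodes. The two nodes in a pair have the same degree $k$ and come from different factors $V_{\nu,\omega}$. They can be joined in $k!$ ways, and together these contribute $k!\,\ip{P_{\nu,i}}{P_{\nu,i'}}\to\mathbf 1[i=i']$. So, apart from the normalizing factors $\sqrt{\omega!}$, the limit counts the pairings that join only equally labeled nodes of different factors. By Fact~\ref{fact:wick} in $\R^m$, this is the corresponding moment of the $h_\omega(Z)$. The claim is proved.

\emph{The limit function.}
The $Y_{\nu,i}$ are among the $V_{\nu,\omega}$. So Claim~\ref{clm:moments} has three consequences.
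\begin{enumerate}
\item The elements $P^\omega/\sqrt{\omega!}$ with $\wt(\omega)=k$ are orthonormal in $\mathcal P_k$.
\item $\lim\E\,(V_{\nu,\omega}-h_\omega(Y_\nu))^2=0$.
\item $Y_\nu$ converges to $Z$ in law, by the method of moments. By uniform integrability, $\lim\E|q(Y_\nu)|=\E|q(Z)|$ for every polynomial $q$.
\end{enumerate}
Since $|F_\nu|\le1$, the third shows that the linear functional $q\mapsto\lim\E[F_\nu\,q(Y_\nu)]$ is bounded by $\E|q(Z)|$. By $L^1$--$L^\infty$ duality it is represented by a function $\Phi:\R^m\to[-1,1]$. By the second, the Hermite coefficients of $\Phi$ with $\omega\ne0$ are
\[
c_\omega=\lim\E[F_\nu V_{\nu,\omega}]=\bigl\langle A_{\wt(\omega)},\,P^\omega/\sqrt{\omega!}\,\bigr\rangle .
\]
By the first, and by the choice of the $P_i$,
\begin{equation}\label{eq:bessel}
\lim k!\,\|A_{\nu,k}\|^2\le\varepsilon^2+\sum_{\wt(\omega)=k}c_\omega^2\qquad(1\le k\le k_*).
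\end{equation}

\emph{Applying Borell's theorem.}
If $\omega_i>0$ for some $i$ with $k_i=1$, then $c_\omega=0$. Indeed, $c_\omega$ is then a multiple of $\lim\ip{A_{\nu,k}(P_{\nu,i})}{B_\nu}$ for a bounded sequence $B_\nu$, and \eqref{eq:flat} applies. Let $b(\omega)=\sum_{k_i\text{ odd}}\omega_i$. Then $b(\omega)$ has the same parity as $\wt(\omega)$, and $\wt(\omega)\ge3b(\omega)$ whenever $c_\omega\ne0$. The degrees above $k_*$ contribute at most $r^{k_*}$ to $\mathcal S_r(F_\nu)$. So \eqref{eq:bessel} gives
\begin{equation}\label{eq:final}
\lim\mathcal S_r(F_\nu)\le r^{k_*}+k_*\varepsilon^2+\sum_{b(\omega)\text{ odd}}(r^3)^{b(\omega)}c_\omega^2 .
\end{equation}
Split $Z=(Z',Z'')$ into the coordinates with $k_i$ even and those with $k_i$ odd, and let
\[
\Psi(z',z'')=\tfrac12\bigl(\Phi(z',z'')-\Phi(z',-z'')\bigr).
\]
The last sum in \eqref{eq:final} equals $\E\,\Psi(Z',Z'')\Psi(Z',\tilde Z'')$, where $\tilde Z''$ is an $r^3$-correlated copy of $Z''$. For each $z'$, the function $\Psi(z',\cdot)$ is odd and takes values in $[-1,1]$. By Fact~\ref{fact:borell}, applied conditionally on $Z'$, the sum is at most $\frac2\pi\arcsin(r^3)$. Let $\varepsilon\to0$, and then $k_*\to\infty$.
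\end{proof}

\subsection{Transfer to the Hypercube}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Suppose that the theorem fails for $r$ and $\delta$. For each $\nu$, let $f_\nu$ be a counterexample with $k_0=\nu$ and $\tau=1/\nu$. Choose $s\in(\sqrt r,1)$ so close to $1$ that $r'=r/s^2$ satisfies
\[
\tfrac2\pi\arcsin(r'^3)<\tfrac2\pi\arcsin(r^3)+\delta .
\]
Let $Q_\nu=\sum_ks^kf_\nu^{=k}$. Taking $\theta=e_a$ in the hypothesis gives $\|\partial_aQ_\nu\|_2^2\le1/\nu+s^{2\nu}$ for every $a$. Let $F_\nu$ be $Q_\nu$ truncated to $[-1,1]$, viewed as a function on Gaussian space. By Fact~\ref{fact:inv}, $\E(F_\nu-Q_\nu)^2\to0$.

A homogeneous multilinear polynomial of degree $k$ equals $I_k(B)$ for a symmetric tensor $B$, and has the same $L^2$ norm under the Gaussian and the uniform measure. Moreover $D_\theta I_k(B)=k\,I_{k-1}(B(\theta))$, which has norm at least $\|B(\theta)\|$. Hence the tensors of $Q_\nu$ satisfy \eqref{eq:flat}. The tensors of $F_\nu$ differ from them by $o(1)$ in norm, so they satisfy it too. But
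\[
\mathcal S_{r'}(F_\nu)=\mathcal S_{r'}(Q_\nu)+o(1)=\sum_{k\text{ odd}}r^k\|f_\nu^{=k}\|_2^2+o(1)\ge\frac2\pi\arcsin(r^3)+\delta-o(1),
\]
which contradicts Lemma~\ref{lem:gauss}.
\end{proof}

\section{Extensions}\label{sec:ext}

In this section we show that the rates in Theorems~\ref{thm:lower} and~\ref{thm:gap} are essentially optimal, and we extend the lower bound to convex functions.

\subsection{Brownian Rounding with Noise}

Let $B_t$ be a standard Brownian motion in $\R^d$, and let $B^i_t=\ip{w_i}{B_t}$. In sticky Brownian rounding, $\sigma_i$ is the first of the points $\pm1$ that $B^i$ reaches. In hyperplane rounding, $\sigma_i=\sgn B^i_1$. In both cases let $X^i_t$ be the conditional expectation of $\sigma_i$ given the path up to time $t$. Then $dX^i=s_i\,dB^i$ for an adapted process $s_i$. In the sticky case, $X^i$ is $B^i$ stopped at $\pm1$.

Both schemes satisfy \eqref{eq:lip}. For hyperplanes this follows from $\phi/\pi\le\sin(\phi/2)$. For the sticky process, let $T$ be the first time that $X^i$ or $X^j$ stops. Then $\E T\le1$, and
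\[
\Pr[\sigma_i\ne\sigma_j]=\tfrac12\,\E|B^i_T-B^j_T|\le\tfrac12\,\|w_i-w_j\|\sqrt{\E T}.
\]
The second bound in \eqref{eq:lip} follows on replacing $w_j$ by $-w_j$.

Although these schemes violate \eqref{eq:chernoff}, they satisfy an additive bound.

\begin{lemma}\label{lem:additive}
Let $H$ be a side graph with weighted degrees $\Delta_i$, and let $K=\|W\|$. For either scheme and for $|\lambda|\le1/(2K)$,
\[
\log\E\,e^{\lambda(\cut_H(\sigma)-\E\cut_H(\sigma))}\le\frac{K\lambda^2}2\sum_i\Delta_i^2 .
\]
\end{lemma}

\begin{proof}
Edges with $W_{ij}=\pm1$ contribute a constant, and we ignore them. For any other edge, the conditional probability at time $t$ that it is cut is a function of $t$, $X^i_t$ and $X^j_t$. This function is $\frac12$-Lipschitz in $X^i_t$. To see this, raise the current position of coordinate $i$ and keep all future increments fixed. Then $\sigma_j$ does not change, and $\sigma_i$ can only change from $-1$ to $1$. So $\sigma_i$ changes with probability half the increase in $X^i_t$. The same holds for $j$.

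For hyperplane rounding the function is smooth for $t<1$. For the sticky process it does not depend on $t$, it is harmonic in the open square after a linear change of variables, and it is affine on each side of the square. By It\^o's formula, the Doob martingale $M_t$ of $\cut_H(\sigma)$ therefore satisfies $dM=\sum_i\xi_i\,dX^i$ with $|\xi_i|\le\Delta_i/2$.

Let $b_i=K\lambda^2\Delta_i^2/2$ and $U_t=\lambda(M_t-M_0)+\sum_ib_i\bigl(1-(X^i_t)^2\bigr)$. Then
\[
dU=\sum_i(\lambda\xi_i-2b_iX^i)\,s_i\,dB^i-\sum_ib_is_i^2\,dt .
\]
As $K|\lambda|\Delta_i\le\frac12$, we have $|\lambda\xi_i-2b_iX^i|\le|\lambda|\Delta_i$. So the quadratic variation of $U$ grows at rate at most $K\lambda^2\sum_i\Delta_i^2s_i^2=2\sum_ib_is_i^2$. Hence $e^{U_t}$ is a bounded supermartingale. Comparing its final and initial values proves the lemma.
\end{proof}

Recall that a bound $\log\E e^{\lambda(Y-\E Y)}\le v\lambda^2/2$ for $|\lambda|\le1/(2K)$ implies
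\begin{equation}\label{eq:subexp}
\Pr[\,|Y-\E Y|\ge t\,]\le2\exp\Bigl(-\min\Bigl\{\frac{t^2}{2v},\frac t{4K}\Bigr\}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $\sigma'$ be the output after the noise. For $i\ne j$,
\[
\Pr[\sigma'_i\ne\sigma'_j\mid\sigma]=(1-\beta)^2\,\mathbf 1[\sigma_i\ne\sigma_j]+\beta-\beta^2/2 .
\]
Together with \eqref{eq:lip}, this gives the claims about the ratio and the error floor. It also shows that each edge is cut with probability at least $\beta/2$. So $\mu=\E\cut_H(\sigma')$ satisfies $\sum_i\Delta_i^2\le\sum_i\Delta_i\le4\mu/\beta$.

Given $\sigma$, the variable $\cut_H(\sigma')$ is a function of independent signs, and the $i$th sign changes it by at most $\Delta_i$. By McDiarmid's inequality, its centered conditional logarithmic moment generating function is at most $\lambda^2\sum_i\Delta_i^2/8$. Its conditional mean is $(1-\beta)^2\cut_H(\sigma)$ plus a constant. By Lemma~\ref{lem:additive}, for $|\lambda|\le1/(2K)$,
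\[
\log\E\,e^{\lambda(\cut_H(\sigma')-\mu)}\le\frac58K\lambda^2\sum_i\Delta_i^2\le\frac{5K\mu}\beta\cdot\frac{\lambda^2}2 .
\]
Now \eqref{eq:subexp} gives \eqref{eq:chernoff} with $C=10/\beta$.
\end{proof}

\subsection{Many Side Graphs}

\begin{corollary}\label{cor:side}
Let $\kappa=\|W\|/n$ and $0<\ell\le1$. Consider at most $e^{\ell/\kappa}$ side graphs, each with $\SDP_H\le\ell^2n$. With probability at least $1-2e^{-\ell/\kappa}$, cubic rounding cuts weight at most $52\,\ell n$ in every one of them. The same holds for sticky Brownian rounding and for hyperplane rounding, with $10\sqrt\ell\,n$ in place of $52\,\ell n$.
\end{corollary}

\begin{proof}
By \eqref{eq:lip} and the Cauchy--Schwarz inequality, all three schemes have
\[
\E\cut_H(\sigma)\le\sqrt3\,\sqrt{n/2}\,\sqrt{\SDP_H}\le2\ell n .
\]
For cubic rounding, apply \eqref{eq:chernoff} with $C=24$ and $t=50\ell n$. For the other two, apply Lemma~\ref{lem:additive} and \eqref{eq:subexp} with $v=Kn$ and $t=8\sqrt\ell\,n$. In each case the failure probability for one graph is at most $2e^{-2\ell/\kappa}$, and a union bound finishes the proof.
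\end{proof}

For large $d$, every family allowed in Theorem~\ref{thm:gap} meets these hypotheses with $\kappa=1/d$. On $G_r$, the expected cut of cubic rounding tends to $\arccos(-r^3)/\pi$, and that of hyperplane rounding tends to the larger value $\arccos(-r)/\pi$. This proves the two tightness claims made after Theorem~\ref{thm:gap}. It also shows that the bound in Theorem~\ref{thm:stable} is sharp for every $r$, since a smaller bound would improve Theorem~\ref{thm:gap}.

\subsection{Convex Functions}

Independent rounding also satisfies Talagrand's concentration inequality for convex Lipschitz functions. The analogue for SDP rounding fails above the same ratio.

\begin{corollary}
There is no robust scheme with ratio $\alpha>\alpha_3$ and no constant $C$ such that
\[
\Pr[F(\sigma)\ge\E F(\sigma)+t]\le2\exp\bigl(-t^2/(C\|W\|)\bigr)
\]
for all $W$, all $t>0$, and all convex $F:\R^n\to\R$ that are $1$-Lipschitz in the Euclidean norm.
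\end{corollary}

\begin{proof}
For a side graph $H$, the seminorm $F(x)=\bigl(\frac14\sum a_{ij}(x_i-x_j)^2\bigr)^{1/2}$ is convex and $1$-Lipschitz, and $F(\sigma)^2=\cut_H(\sigma)$. If $\E\cut_H(\sigma)\le2\beta n$, then $\E F(\sigma)\le\sqrt{2\beta n}$. Taking $t=(2-\sqrt2)\sqrt{\beta n}$ gives \eqref{eq:each} with $3C$ in place of $C$. This was the only use of \eqref{eq:chernoff} in the proof of Theorem~\ref{thm:lower}.
\end{proof}

We do not know whether cubic rounding satisfies this inequality.

\appendix

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:side}]
The points $y^+$ and $y^-$ differ exactly on $R$, which gives the bound on edge lengths. Each of $y^+$ and $y^-$ has independent coordinates, with $\E y^\pm_a=\pm u\theta_a$. Hence
\[
\Pr[y^\pm=y]=\frac1n\prod_a(1\pm u\theta_ay_a)\le\frac1n\,e^{\pm u\ip\theta y}.
\]
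So the probability that the sample is good and $y^+=y$ is at most $e/n$, and likewise for $y^-$. Every weighted degree is therefore at most $2e/6<1$.

Next, $\E|R|\le\|\theta\|_1\le\sqrt d$, so $\Pr[|R|>d^{3/4}]\le d^{-1/4}$. The variables $\ip\theta{y^+}$ and $-\ip\theta{y^-}$ have mean $u$. By Hoeffding's inequality, each exceeds $1/u$ with probability at most
\[
\exp\bigl(-(1/u-u)^2/2\bigr)\le\exp\bigl(-1/(8u^2)\bigr).
\]
Finally, $\frac6n\cut_{H_{\theta,u}}(f)$ is the probability that the sample is good and $f(y^+)\ne f(y^-)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $m=\lceil4/\ell\rceil\le5/\ell$, and split $[d]$ into $m$ blocks of size at most $\ell d/4+1$. In the unit sphere of each block, take a maximal set of points with pairwise distances greater than $1$. By comparing volumes, this set has at most $3^{\ell d/4+1}$ points. By maximality, every unit vector of the block has inner product at least $\frac12$ with one of them.

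Let $\Theta$ be the union of these sets. Its size is at most $m\,3^{\ell d/4+1}$, which is at most $e^{\ell d/2}$ for large $d$. A unit vector in $\R^d$ has norm at least $1/\sqrt m$ on some block. So it has inner product at least $1/(2\sqrt m)\ge\sqrt\ell/5$ with a member of $\Theta$.
\end{proof}

\end{document}
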